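\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\T}{\mathrm{T}}
\newcommand{\unit}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
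\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\runin}[1]{\smallskip\noindent\underline{\textbf{#1}}:}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A Short Proof of Exact Recovery for Deeply-Sparse Signal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deep sparse coding model, the data are the product of a dictionary, several column-sparse matrices, and a matrix of sparse codes. Ba's main theorem on this model asserts that forward factorization, which calls alternating minimization once per layer, recovers every partial product with high probability. Its proof hands each layer to a convergence theorem of Agarwal, Anandkumar, Jain and Netrapalli, and the difficulty lies there. We give a short proof that uses no result of either paper. An identity for the columns of a pseudoinverse, together with the Cauchy--Schwarz inequality, controls the dictionary update deterministically. The only outside tools are the stability of $\ell_1$ minimization for a known dictionary and Chernoff's inequality. We keep the assumptions of the theorem, their numerical constants, and its probability of success. The algorithm needs a correction, because we show that its $\ell_1$ program, as printed, can be infeasible. We scale the tolerance with the length of each sample, and we normalize the samples if the bound on the coefficients exceeds the sparsity level $s$. For normalized samples, the proof also lowers the sample complexity by a factor of $s^2$.
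\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} coding offers a tractable way to reason about deep networks. In~\cite{papyan}, the authors read the forward pass of a ReLU network as approximate inference in a cascade of sparse coding models. In~\cite{ba}, Ba asks how much data it takes to learn the weights of such a cascade. The main result there, Theorem~2, states that a forward-factorization algorithm recovers the layers one at a time, provided that the product dictionaries have the restricted isometry property (RIP) and are initialized well.

The proof in~\cite{ba} is an induction over the layers, each step of which invokes Theorem~3.1 of Agarwal et al.~\cite{altmin}. A complete proof therefore includes theirs. Its core, Lemma~3.3 of~\cite{altmin}, bounds the off-diagonal part of $\X\Z^+$, where $\X$ holds the true codes and $\Z$ the estimated ones. That bound comes from a block inversion of $\Z\Z^\T$ and a chain of auxiliary estimates, among them Lemmas A.1--A.6 of~\cite{altmin}.

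Later analyses of alternating minimization address other settings. The works~\cite{arora,chatterji} replace the least-squares update by gradient-type steps, and~\cite{liang} treats square dictionaries. In~\cite{ruetz}, the authors obtain a much larger basin of convergence for the least-squares update. They assume coefficients that have random signs and are bounded away from zero, and they draw new samples at each iteration. Forward factorization needs exact recovery from one fixed set of samples, because the output of a layer is the data of the next. Under the assumptions of~\cite{ba}, we know of no earlier route to this other than~\cite{altmin}.

After fixing notation (Section~\ref{sec:notation}), we make three contributions.

\noindent\textbf{A deterministic analysis of the dictionary update} First, in Section~\ref{sec:shallow}, we bound the off-diagonal part of $\X\Z^+$ directly. The idea is to compare column $p$ of $\Z^+$ with row $p$ of $\Z$. This gives an exact identity with two error terms, and a single Cauchy--Schwarz estimate bounds both. No block inversion is needed, and no concentration inequality for a submatrix.

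\noindent\textbf{A complete proof of exact recovery} Second, in Section~\ref{sec:deep}, we state the recovery theorem, which the appendix proves. The tolerance of the $\ell_1$ program has to be corrected first, since the printed statement is false (Remark~1). The proof covers product dictionaries whose columns do not have unit length, and it never conditions on the success of earlier layers.

\noindent\textbf{A single probabilistic estimate} Third, in Section~\ref{sec:random}, we verify by Chernoff's inequality the one property of the codes that the deterministic analysis requires.

We retain the outline of~\cite{altmin}. From that paper come the use of~\cite{candes} and thresholding to keep the estimated supports inside the true ones, the use of norm bounds that hold for all matrices with those supports, and the observation that normalization removes the diagonal of $\X\Z^+$. Our Cauchy--Schwarz estimate is a variant of Schur's test. What is new is the treatment of the off-diagonal part and the condition on the codes that goes with it. Section~\ref{sec:discussion} discusses the scope of the result.

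\section{Notation}
\label{sec:notation}

Bold capitals are matrices, and the matching lower-case letters are their columns, so that $\av_p=\A\e_p$ for the standard basis vector $\e_p$. An unmarked norm $\nm{\cdot}$ is Euclidean for vectors and spectral for matrices. We write $\Z^+$ for the pseudoinverse, $\succeq$ for the semidefinite order, and $\Supp(\x)$ for the support of $\x$. A vector is $s$-sparse if $|\Supp(\x)|\le s$. The matrix $\unit(\A)$ is $\A$ with its columns scaled to unit length, and
\[
\dist(\A,\B)=\max_p\nm{\av_p-\bv_p}.
\]
The RIP constant $\delta_k(\A)$ is the least $\delta\ge0$ with $\bigl|\nm{\A\g}^2-\nm{\g}^2\bigr|\le\delta\nm{\g}^2$ for all $k$-sparse $\g$. A diagonal matrix is \emph{balanced} if it is invertible and the squares of any two of its diagonal entries have ratio at most $11/9$.

\section{Shallow Dictionary Learning and Sparse Estimation}
\label{sec:shallow}

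Throughout this section, $\Y=\A\X$, where $\A\in\R^{d\times r}$ and $\X\in\R^{r\times m}$ has $s$-sparse columns. Nothing is random. Both lemmas are proved in the appendix.

\subsection{Alternating minimization}

\begin{algorithm}
\For{$t=0$ \KwTo $T-1$}{
  \For{$i=1$ \KwTo $m$}{
    $\tau_i=\frac{10}{9}\sqrt{s}\,\epsilon_t\nm{\y_i}$\\
    $\tilde\x_i\in\argmin_{\g}\nm{\g}_1$ s.t. $\nm{\y_i-\D(t)\g}\le\tau_i$\\
    Obtain $\z_i$ from $\tilde\x_i$ by zeroing the entries of modulus at most $9\tau_i$
  }
  $\Z(t+1)=[\z_1,\ldots,\z_m]$\\
  $\D(t+1)=\unit\bigl(\Y\Z(t+1)^+\bigr)$
}
\KwOut{$(\D(T),\Z(T))$, or the limit if $T=\infty$}
\caption{AltMinDict$(\Y,\D(0),\epsilon_t,s,T)$}
\label{alg:altmin}
\end{algorithm}

Algorithm~\ref{alg:altmin} is the procedure of~\cite{ba,altmin}, except that those papers print the tolerance $\epsilon_t$ and the threshold $9s\epsilon_t$ in place of $\tau_i$ and $9\tau_i$. For a sample of length $0.9\sqrt{s}$, roughly the length that $\pm1$ coefficients produce, our threshold is the printed one and our tolerance is $s\epsilon_t$. Any minimizer may be chosen in the $\ell_1$ program.

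\subsection{The sparse-coding step}

\begin{thm}[Restatement of the noisy recovery theorem from~\cite{candes}, for sparse vectors]
\label{thm:candes}
Suppose that $\delta_{2s}(\D)\le0.2$, that $\x$ is $s$-sparse, and that $\nm{\y-\D\x}\le\tau$. Then every minimizer $\tilde\x$ of $\nm{\g}_1$ subject to $\nm{\y-\D\g}\le\tau$ satisfies $\nm{\tilde\x-\x}\le8.5\,\tau$.
\end{thm}

The constant in~\cite{candes} is $4\sqrt{1+\delta_{2s}}/(1-(1+\sqrt2)\delta_{2s})$, which is below $8.5$ in this range. The following consequence plays the role of Lemma~3.1 of~\cite{altmin}.

\begin{lem}[Sparse coding]
\label{lem:coding}
Suppose that
\begin{equation}
\tfrac{9}{11}\nm{\g}^2\le\nm{\A\g}^2\le\tfrac{11}{9}\nm{\g}^2
\label{eq:rip}
\end{equation}
for all $2s$-sparse $\g$, and that $\dist(\D(t),\A)\le\epsilon_t\le1/(2592s^2)$. Then the programs of iteration $t$ are feasible and, for all $i$,
\[
\Supp(\z_i)\subseteq\Supp(\x_i),\qquad
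\nm{\x_i-\z_i}\le35s\epsilon_t\nm{\x_i}.
\]
\end{lem}

\subsection{The dictionary-update step}

For indices $p$ and $q$, possibly equal, the energy of the codes that use both is
\[
N_{pq}(\X)=\sum_{i:\;p,q\in\Supp(\x_i)}\nm{\x_i}^2 .
\]

\begin{defn}[Spread codes]
\label{def:spread}
A matrix $\X\in\R^{r\times m}$ with $s$-sparse columns is \emph{$C$-spread} if there is $\sigma>0$ such that $\X\X^\T\succeq\sigma^2\eye$ and, for all $p$ and all $q\ne p$,
\[
N_{pp}(\X)\le Cs\sigma^2,\qquad N_{pq}(\X)\le Cs^2\sigma^2/r .
\]
\end{defn}

This property tolerates rescaling. If $\Lam$ and $\Gam$ are balanced, then
\begin{equation}
\X\text{ is $6$-spread}\ \Longrightarrow\ \Lam\X\Gam\text{ is $9$-spread}.
\label{eq:rescale}
\end{equation}
Indeed, let $a$ and $b$ be the least diagonal entries of $\Lam^2$ and $\Gam^2$. Then $\Lam\X\Gam^2\X^\T\Lam\succeq ab\sigma^2\eye$, each $N_{pq}$ is multiplied by at most $(11/9)^2ab$, and $6(11/9)^2<9$.

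The next lemma carries the main step of the proof. Since $\Y\Z^+=\A\X\Z^+$, it says that least squares returns a multiple of each true atom, up to an error that gains a factor $1/\sqrt r$.

\begin{lem}[Dictionary update]
\label{lem:update}
Let $\X$ be $9$-spread. Suppose that $\Supp(\z_i)\subseteq\Supp(\x_i)$ and $\nm{\x_i-\z_i}\le\eta\nm{\x_i}$ for all $i$, where $\eta\sqrt s\le1/12$. Then, for every $p$, there are a scalar $\alpha\ge1/2$ and a vector $\f$ such that
\[
\X\Z^+\e_p=\alpha\e_p+\f,\qquad
\nm{\f}\le78\,\eta s^{3/2}/\sqrt r .
\]
\end{lem}

\section{Exact Recovery of Deep Sparse Representations}
\label{sec:deep}

\subsection{The deep generative model}

The observations are
\[
\Y=\A^{(L)}\cdots\A^{(1)}\X\in\R^{d\times n}.
\]
Put $\A^{(0)}=\X$ and $r_0=n$. Then $\A^{(L)}$ is $d\times r_L$, and for $1\le\ell\le L$ the matrix $\A^{(\ell-1)}$ is $r_\ell\times r_{\ell-1}$, with $s_{(\ell-1)}$ nonzero entries in each column. The product dictionaries $\A^{(\ell\to L)}=\A^{(L)}\cdots\A^{(\ell)}$ satisfy $\A^{(0\to L)}=\Y$ and
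\begin{equation}
\A^{(\ell-1\to L)}=\A^{(\ell\to L)}\A^{(\ell-1)} .
\label{eq:stage}
\end{equation}

\subsection{Learning the model by forward factorization}

Stage $\ell$ of Algorithm~\ref{alg:forward} treats Equation~\ref{eq:stage} as a shallow problem. As in~\cite{ba}, it multiplies its data by $\rho_\ell$, where $\rho_1=1$ and $\rho_\ell=\sqrt{s_{(\ell-1)}}$ for $\ell\ge2$. The conditional normalization is our addition. It involves the coefficient bound $M_{(\ell-1)}$ of assumption A3 below, and Remark~2 explains when it can be omitted.

\begin{algorithm}
$\hat\A^{(0\to L)}=\Y$\\
\For{$\ell=1$ \KwTo $\bar\ell$}{
  $\Y_\ell=\rho_\ell\,\hat\A^{(\ell-1\to L)}$\\
  \If{$M_{(\ell-1)}>s_{(\ell-1)}$}{$\Y_\ell=\unit(\Y_\ell)$}
  $(\hat\A^{(\ell\to L)},\hat\A^{(\ell-1)})=$ AltMinDict$(\Y_\ell,\D_\ell(0),\epsilon_t^{(\ell\to L)},s_{(\ell-1)},\infty)$
}
\KwOut{$\{(\hat\A^{(\ell\to L)},\hat\A^{(\ell-1)})\}_{\ell=1}^{\bar\ell}$}
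\caption{Forward factorization from initial dictionaries $\D_1(0),\ldots,\D_{\bar\ell}(0)$}
\label{alg:forward}
\end{algorithm}

The assumptions of~\cite{ba} have the same form at every stage. At stage $\ell$ we abbreviate
\begin{gather*}
\Pm=\A^{(\ell\to L)},\quad \W=\rho_\ell\A^{(\ell-1)},\quad r=r_\ell,\quad m=r_{\ell-1},\\
s=s_{(\ell-1)},\quad M=M_{(\ell-1)},\quad \mu=\mu_{(\ell\to L)},\\
\epsilon_t=\epsilon_t^{(\ell\to L)},\quad \delta=\delta_{(\ell\to L)}\in(0,1/2],
\end{gather*}
and we require the following.

\begin{itemize}
\item[(A1)] \textbf{Restricted isometry}: $\delta_{2s}(\Pm)<0.1$.
\item[(A2)] \textbf{Spectral norm}: $\nm{\Pm}<\mu\sqrt{r/d}$.
\item[(A3)] \textbf{Coefficients}: The nonzero entries of $\W$ are i.i.d.\ copies of a variable $\xi$, independent of their positions, with $\E\xi^2=1$ and $|\xi|\le M$.
\item[(A4)] \textbf{Supports}: The columns of $\W$ have independent, uniformly random supports of size $s$, and $s\le d^{1/6}/(c_2\mu^{1/3})$.
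\item[(A5)] \textbf{Samples and hidden units}:
\[
m\ge c_3\max(r^2,rM^2s)\log(2r/\delta).
\]
\item[(A6)] \textbf{Initialization}: For some diagonal matrix $\Sig_\ell$ of signs, $\dist(\D_\ell(0),\Pm\Sig_\ell)\le1/(2592s^2)$.
\item[(A7)] \textbf{Accuracy sequence}: $\epsilon_0=1/(2592s^2)$ and $\epsilon_{t+1}=\gamma\epsilon_t$, where $\gamma=25050\mu s^3/\sqrt d$.
\end{itemize}

Assumption A5 combines A5a and A5b of~\cite{ba}, whose $\mathcal O(\cdot)$ stands for a lower bound, as in~\cite{altmin}. The universal constants $c_2$ and $c_3$ are unspecified in both papers. Any $c_2\ge30$ and $c_3\ge24$ will do here. We do not need the further assumption in~\cite{ba} that $\E\xi=0$ for $\ell\ge2$.

\begin{thm}[Exact recovery by forward factorization]
\label{thm:main}
Assume A1--A7 and let $1\le\bar\ell\le L$. With probability at least
\begin{equation}
1-\max_{\ell\le\bar\ell}\delta_{(\ell\to L)}\ \ge\ \prod_{\ell=1}^{\bar\ell}\bigl(1-2\delta_{(\ell\to L)}\bigr),
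\label{eq:prob}
\end{equation}
the following holds for every $\ell\le\bar\ell$. The iterates $\D_\ell(t)$ of stage $\ell$ are well defined, and for all $t\ge1$
\begin{equation}
\dist\bigl(\D_\ell(t),\,\unit(\A^{(\ell\to L)})\Sig_\ell\bigr)\le\epsilon_t^{(\ell\to L)}.
\label{eq:rate}
\end{equation}
In the limit,
\[
\hat\A^{(\ell\to L)}=\unit(\A^{(\ell\to L)})\Sig_\ell ,
\]
and $\hat\A^{(\ell-1)}$ equals $\A^{(\ell-1)}$ up to nonzero scalings of its rows and columns.
\end{thm}

In~\cite{ba}, the conclusion is written $\hat\A^{(\ell\to L)}=\A^{(\ell\to L)}$. This has to be understood up to the signs and lengths of the columns, because A6 ignores signs and the algorithm returns unit columns. If the columns have unit length and are initialized with the right signs, Theorem~\ref{thm:main} gives literal equality.

Assumptions A1, A2 and A6 concern matrices that are themselves random. They need not hold almost surely. The proof shows that the event on which they hold and the conclusion fails has probability at most $\max_{\ell\le\bar\ell}\delta_{(\ell\to L)}$. The layers and the initial dictionaries may depend on one another in any way.

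\runin{Remark 1} \emph{With the printed tolerance $\epsilon_t$, the theorem is false.} Take a model that satisfies A1--A5 with $L=1$, $s\ge2$, coefficients $\pm1$, and a dictionary $\B$ with unit columns. A large identity matrix will do, but $\B$ may also be overcomplete. With $\theta=\epsilon_0$, put
\[
\A^{(1)}=\begin{bmatrix}\B\\ \mathbf 0\end{bmatrix},\qquad
\D_1(0)=\begin{bmatrix}\B\cos\theta\\ \B\sin\theta\end{bmatrix}.
\]
Assumptions A1--A5 still hold, with $(2d,\sqrt2\mu)$ in place of $(d,\mu)$. So does A6, since $2\sin(\theta/2)<\epsilon_0$. The range of $\D_1(0)$ lies in the subspace $\{(\g\cos\theta,\g\sin\theta):\g\in\R^d\}$. The distance from any sample $\y_i$ to this subspace is
\[
\nm{\y_i}\sin\theta\ \ge\ \sqrt{0.9s}\,\sin\theta\ >\ \epsilon_0 .
\]
Thus every program of the first iteration is infeasible. The example applies equally to Theorem~3.1 as printed in the arXiv version of~\cite{altmin}. It shows that the tolerance has to grow with the length of the sample, as $\tau_i$ does.

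\runin{Remark 2} For a single stage, the proof needs only
\begin{equation}
m\ge24K(r/s)^2\log(2r/\delta),
\label{eq:samples}
\end{equation}
where $K=1$ if the stage normalizes its data and $K=M^2$ if it does not. Hence the normalization can be omitted for every $M$, at the price of a factor $\max(1,M^2/s^2)$ in $c_3$. In particular, when $M$ is treated as a constant, as in the complexity $\mathcal O(\max(r_1^2,r_1s))$ announced in~\cite{ba}, the choice of $\tau_i$ is the only change required. Alternatively, every stage may normalize. Then $24(r/s)^2\log(2r/\delta)$ samples suffice, with no bound or moment condition on $\xi$.

\section{Concentration properties of column-sparse random matrices}
\label{sec:random}

It remains to show that random codes are spread. We use the following forms of Chernoff's inequality. Part (a) is a case of Theorem~1.1 in~\cite{tropp}, and part (b) is the classical scalar bound.

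\begin{thm}[Restatement of Chernoff's inequality]
\label{thm:chernoff}
Let $\Hm$ be a finite sum of independent positive semidefinite $k\times k$ random matrices, each of norm at most $K$, and let $b>0$.
\begin{itemize}
\item[(a)] If $\E\Hm\succeq b\eye$, then $\Prob[\lambda_{\min}(\Hm)\le b/2]\le ke^{-b/(8K)}$.
\item[(b)] If $k=1$ and $\E\Hm\le b$, then $\Prob[\Hm\ge2b]\le e^{-b/(3K)}$.
\end{itemize}
\end{thm}

\begin{lem}[Random codes are spread]
\label{lem:random}
Let $\W\in\R^{r\times m}$ have the distribution described in A3 and A4, with $r\ge3s^2$. Define $\U$ and $K$ in one of two ways:
\[
\uv_i=\frac{\w_i}{\sqrt s},\ K=M^2,\qquad\text{or}\qquad
\uv_i=\frac{\w_i}{\nm{\w_i}},\ K=1 .
\]
If Equation~\ref{eq:samples} holds, then $\U$ is $6$-spread with probability at least $1-\delta/r$.
\end{lem}

\begin{IEEEproof}
The columns of $\U$ are i.i.d.\ copies of a vector $\uv$ with exchangeable coordinates. Its length is independent of its support, $\nm{\uv}^2\le K$, and $\E\nm{\uv}^2=1$. Hence $\E\uv\uv^\T$ has diagonal entries $1/r$ and a common off-diagonal entry $c$.

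We claim that $0\le c\le s/r^2$. The upper bound follows from $1+r(r-1)c=\E(\sum_pu_p)^2\le s$. If $s=1$, then $c=0$. Otherwise $c$ is a positive multiple of $(\E\xi)^2$ in the first case, and in the second of
\[
\E\frac{\xi_1\xi_2}{\xi_1^2+\cdots+\xi_s^2}
=\int_0^\infty\!\bigl(\E\,\xi e^{-t\xi^2}\bigr)^2\bigl(\E\,e^{-t\xi^2}\bigr)^{s-2}dt ,
\]
where the $\xi_j$ are independent copies of $\xi$. (Write $1/a=\int_0^\infty e^{-ta}dt$; Fubini's theorem applies because the ratio on the left is bounded.) Both quantities are nonnegative, which proves the claim.

Put $\sigma^2=m/(3r)$. Since $\E\uv\uv^\T\succeq(1/r-c)\eye$ and $c\le1/(3r)$, we have, for $p\ne q$,
\begin{align*}
\E\,\U\U^\T&\succeq2\sigma^2\eye,\\
\E N_{pp}(\U)&=ms/r=3s\sigma^2,\\
\E N_{pq}(\U)&\le ms^2/r^2=3s^2\sigma^2/r .
\end{align*}
Apply Theorem~\ref{thm:chernoff} with $b=2\sigma^2$, $3s\sigma^2$ and $3s^2\sigma^2/r$, respectively. Each of these is at least $ms^2/r^2$. The conditions of Definition~\ref{def:spread} with $C=6$ therefore fail with probability at most
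\[
(r+r^2)\exp\Bigl(-\frac{ms^2}{8Kr^2}\Bigr)
\le2r^2\Bigl(\frac{\delta}{2r}\Bigr)^3\le\frac\delta r ,
\]
as required.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

Exact recovery of the deep model rests on one property of each sparse factor: its rows are well conditioned, and no atom or pair of atoms carries much more than its share of the energy. Given this property, convergence is a matter of linear algebra. The property also survives the data-dependent rescalings that one stage passes to the next, which is why depth adds so little to the proof. The result remains local. The sample size also remains quadratic in $r$, and the only source of that term is the condition on pairs in Definition~\ref{def:spread}.

We have not treated the companion statement on backward factorization, Theorem~3 of~\cite{ba}, because its assumptions B1--B7 do not determine the factors. Let $\Rm(\theta)$ be the $r\times r$ block-diagonal matrix of $r/2$ planar rotations through $\theta$. Take $L=2$, codes with one nonzero entry of random sign, and
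\[
\A^{(2)}=\Rm(\theta),\qquad\A^{(1)}=\Rm(\pi/4-\theta).
\]
For small $\theta$, both matrices are orthogonal, the columns of $\A^{(1)}$ have two nonzero entries, and the indicator matrix of its support has norm $2$. If $r$ and $n$ are large, B1--B7 of~\cite{ba} then hold for all small $\theta$, with the matrices at $\theta=0$ as a common initialization. But $\Y=\Rm(\pi/4)\X$ does not depend on $\theta$. No algorithm can recover $\A^{(2)}$ with probability above $1/2$ for two such values of $\theta$, so a guarantee for backward factorization needs a further assumption.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:coding}}

\begin{IEEEproof}
Drop the indices $i$ and $t$. For every $\g$ we have $\nm{(\D-\A)\g}\le\epsilon\nm{\g}_1$. If $\g$ is $2s$-sparse, this is at most $\sqrt{2s}\,\epsilon\nm{\g}\le0.00055\nm{\g}$, and Equation~\ref{eq:rip} gives
\[
0.9039\nm{\g}\le\nm{\D\g}\le1.1061\nm{\g}.
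\]
Hence $\delta_{2s}(\D/1.01)\le0.2$. Equation~\ref{eq:rip} also gives the last two inequalities in
\[
\nm{\y-\D\x}\le\sqrt s\,\epsilon\nm{\x}\le\tau\le2\sqrt s\,\epsilon\nm{\x}.
\]
So $\x$ is feasible. Theorem~\ref{thm:candes}, applied after dividing $\D$, $\y$ and $\tau$ by $1.01$, yields $\nm{\tilde\x-\x}\le8.5\tau$. Thresholding at $9\tau$ thus removes every entry outside $\Supp(\x)$, and it moves each entry inside $\Supp(\x)$ by at most $9\tau$. Therefore $\nm{\x-\z}\le8.5\tau+9\sqrt s\,\tau\le35s\epsilon\nm{\x}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:update}}

\begin{IEEEproof}
Fix $p$, let $S_i=\Supp(\x_i)$, and take $\sigma$ from Definition~\ref{def:spread}. For an $r\times m$ matrix $\V$, obtain $\V_{[p]}$ by zeroing row $p$ and every column $i$ with $p\notin S_i$.

\runin{A norm bound} Suppose that $\Supp(\vv_i)\subseteq S_i$ and $\nm{\vv_i}\le\kappa\nm{\x_i}$ for all $i$. By Cauchy--Schwarz,
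\[
\nm{\V^\T\g}^2\le\sum_i\nm{\vv_i}^2\sum_{q\in S_i}g_q^2
\le\kappa^2\sum_qN_{qq}(\X)\,g_q^2 .
\]
For $\V_{[p]}$, only the terms with $p\in S_i$ and $q\ne p$ occur, so the right side becomes $\kappa^2\sum_{q\ne p}N_{pq}(\X)g_q^2$. Since $\X$ is $9$-spread,
\begin{equation}
\nm{\V}\le3\kappa\sigma\sqrt s,\qquad
\nm{\V_{[p]}}\le3\kappa\sigma s/\sqrt r .
\label{eq:norms}
\end{equation}
This applies to $\Del=\X-\Z$ with $\kappa=\eta$, and to $\Z$ with $\kappa=2$. In particular $\nm{\Del}\le\sigma/4$, so that $\nm{\Z^\T\g}\ge\sigma\nm{\g}/2$ for all $\g$. Hence $\Z\Z^+=\eye$ and $\nm{\Z^+}\le2/\sigma$.

\runin{An identity} Rescale row $p$ of $\Z$ to the vector
\[
\vv=\Z^\T\e_p/\nm{\Z^\T\e_p}^2,\qquad\text{so that}\quad\nm{\vv}\le2/\sigma .
\]
Its $i^{\text{th}}$ entry vanishes unless $p\in S_i$. Therefore
\[
\Z\vv=\e_p+\Z_{[p]}\vv,\qquad
\Del\vv=\beta\e_p+\Del_{[p]}\vv,
\]
where $\beta=(\Del\vv)_p$ and $|\beta|\le\nm{\Del}\nm{\vv}\le1/2$. As $\vv$ lies in the row space of $\Z$, we have $\Z^+\Z\vv=\vv$. Multiplying the first equation by $\Z^+$ thus gives $\Z^+\e_p=\vv-\Z^+\Z_{[p]}\vv$. Substitute this into $\X\Z^+\e_p=\e_p+\Del\Z^+\e_p$ to get
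\begin{equation}
\X\Z^+\e_p=(1+\beta)\e_p+\underbrace{\Del_{[p]}\vv-\Del\Z^+\Z_{[p]}\vv}_{\f}.
\label{eq:identity}
\end{equation}
Take $\alpha=1+\beta\ge1/2$. By Equation~\ref{eq:norms},
\[
\nm{\f}\le\Bigl(\frac{3\eta\sigma s}{\sqrt r}
+3\eta\sigma\sqrt s\cdot\frac2\sigma\cdot\frac{6\sigma s}{\sqrt r}\Bigr)\frac2\sigma ,
\]
which is at most $78\eta s^{3/2}/\sqrt r$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
At each stage, A4 gives $\gamma\le25050/30^3<1$, so $\epsilon_t$ decreases to zero. By A1 and A2,
\[
\sqrt{0.9}\le\nm{\Pm}<\mu\sqrt{r/d}=\gamma\sqrt r/(25050s^3),
\]
and so $r\ge3s^4$.

\runin{The good event} At stage $\ell$, define $\U$ and $K$ as in Lemma~\ref{lem:random}, in the second way if the stage normalizes its data and in the first way otherwise. In both cases $1\le K\le s^2$, so A5 implies Equation~\ref{eq:samples}. That equation and $r\ge3s^4$ give $r_{\ell-1}\ge2r_\ell$ and $r_\ell\ge2$, whence $\sum_{\ell\ge1}1/r_\ell\le1$. By Lemma~\ref{lem:random}, the matrices $\U$ of the first $\bar\ell$ stages are all $6$-spread, except with probability at most
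\[
\sum_{\ell=1}^{\bar\ell}\frac{\delta_{(\ell\to L)}}{r_\ell}\le\max_{\ell\le\bar\ell}\delta_{(\ell\to L)} .
\]
The inequality in Equation~\ref{eq:prob} holds because every factor of the product lies in $[0,1]$. Fix an outcome for which all these matrices are $6$-spread. The rest is a deterministic induction. Consider stage $\ell$, and suppose that the conclusion holds for the earlier stages, if there are any.

\runin{The data of stage $\ell$} We claim that $\Y_\ell=\Pm\U\Gam$ with $\Gam$ balanced. By Equation~\ref{eq:stage} and the induction hypothesis, the data before any normalization are $\Pm\W\Gam_0$. Here $\Gam_0=\eye$ if $\ell=1$. Otherwise $\Gam_0$ is diagonal with entries $\pm1/\nm{\A^{(\ell-1\to L)}\e_i}$, and it is balanced by A1 at stage $\ell-1$. If the stage does not normalize, take $\Gam=\sqrt s\,\Gam_0$. If it does, column $i$ of $\Y_\ell$ is $\pm\Pm\uv_i/\nm{\Pm\uv_i}$, and $\nm{\Pm\uv_i}^2\in[0.9,1.1]$ by A1. The claim follows in both cases.

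\runin{The iterations of stage $\ell$} Put $\A_0=\Pm\Sig_\ell$, and $\A_t=\unit(\Pm)\Sig_\ell$ for $t\ge1$. We show that $\dist(\D_\ell(t),\A_t)\le\epsilon_t$ for all $t$. For $t=0$ this is A6. Suppose that it holds for some $t$, and write $\A=\A_t$.

The columns of $\Pm$ have squared lengths in $[0.9,1.1]$. Hence $\A=\Pm\Lam^{-1}$ with $\Lam$ balanced, $\A$ satisfies Equation~\ref{eq:rip} by A1, and for every $p$
\begin{equation}
\nm{\A}/\nm{\av_p}\le\nm{\Pm}/\sqrt{0.9}\le1.1\mu\sqrt{r/d}.
\label{eq:ratio}
\end{equation}
Moreover $\Y_\ell=\A(\Lam\U\Gam)$, and the code matrix $\Lam\U\Gam$ is $9$-spread by Equation~\ref{eq:rescale}. By Lemma~\ref{lem:coding}, the estimated codes satisfy the hypotheses of Lemma~\ref{lem:update} with $\eta=35s\epsilon_t$, for which $\eta\sqrt s\le35/2592<1/12$. Column $p$ of $\Y_\ell\Z(t+1)^+$ is therefore $\bv=\alpha\av_p+\A\f$, with $\alpha$ and $\f$ as in that lemma. By Equation~\ref{eq:ratio},
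\begin{align*}
\frac{2\nm{\bv-\alpha\av_p}}{\nm{\alpha\av_p}}
&\le4\cdot1.1\mu\sqrt{\frac rd}\cdot\frac{78\cdot35\,s^{5/2}\epsilon_t}{\sqrt r}\\
&=\frac{12012\,\mu s^{5/2}}{\sqrt d}\,\epsilon_t\ \le\ \epsilon_{t+1}.
\end{align*}
In particular $\bv\ne\mathbf 0$. Any two nonzero vectors $\av$ and $\bv$ satisfy
\[
\Bigl\lVert\frac{\bv}{\nm{\bv}}-\frac{\av}{\nm{\av}}\Bigr\rVert
\le\frac{2\nm{\bv-\av}}{\nm{\av}},
\]
by the triangle inequality through $\bv/\nm{\av}$. Take $\av=\alpha\av_p$. Since $\alpha>0$ and $\unit(\A)=\A_{t+1}$, we obtain $\dist(\D_\ell(t+1),\A_{t+1})\le\epsilon_{t+1}$.

This proves Equation~\ref{eq:rate}, and letting $t\to\infty$ gives $\hat\A^{(\ell\to L)}=\unit(\Pm)\Sig_\ell$. Finally, $\Lam$ is the same for all $t\ge1$, so Lemma~\ref{lem:coding} shows that $\Z(t)\to\Lam\U\Gam$. This limit is $\A^{(\ell-1)}$ with its rows and columns rescaled, which closes the induction on $\ell$.
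\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{papyan}
V.~Papyan, Y.~Romano, and M.~Elad, ``Convolutional neural networks analyzed via convolutional sparse coding,'' \emph{Journal of Machine Learning Research}, vol.~18, no.~1, pp. 2887--2938, 2017.

\bibitem{ba}
D.~Ba, ``Deeply-Sparse Signal rePresentations (DS$^2$P),'' arXiv:1807.01958, 2018.

\bibitem{altmin}
A.~Agarwal, A.~Anandkumar, P.~Jain, and P.~Netrapalli, ``Learning sparsely used overcomplete dictionaries via alternating minimization,'' \emph{SIAM Journal on Optimization}, vol.~26, no.~4, pp. 2775--2799, 2016; arXiv:1310.7991.

\bibitem{arora}
S.~Arora, R.~Ge, T.~Ma, and A.~Moitra, ``Simple, efficient, and neural algorithms for sparse coding,'' arXiv:1503.00778, 2015.

\bibitem{chatterji}
N.~S. Chatterji and P.~L. Bartlett, ``Alternating minimization for dictionary learning: Local convergence guarantees,'' arXiv:1711.03634, 2017.

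\bibitem{liang}
G.~Liang, G.~Zhang, S.~Fattahi, and R.~Y. Zhang, ``Simple alternating minimization provably solves complete dictionary learning,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~7, 2025; arXiv:2210.12816.

\bibitem{ruetz}
S.~Ruetz and K.~Schnass, ``Convergence of alternating minimisation algorithms for dictionary learning,'' arXiv:2304.01768, 2023.

\bibitem{candes}
E.~J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{Comptes Rendus Math\'ematique}, vol. 346, no. 9--10, pp. 589--592, 2008.

\bibitem{tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, vol.~12, pp. 389--434, 2012.

\end{thebibliography}

\end{document}
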